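\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Iu}{I_\mathrm{u}}
\newcommand{\tr}{\operatorname{tr}}

\title{Worst-Case Capacity of DNA Data Embedding Under Independent and
Context-Dependent Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of data embedding in noncoding DNA is known for the Kimura
model of substitution mutations. It is least in the Jukes-Cantor case,
and independent mutations have been presumed to be the worst ones. In
this paper we find how far these two statements extend. We prove that
the capacity of any square channel is at least that of the symmetric
channel whose nontrivial eigenvalues have the same mean modulus.
Consequently, if all bases mutate independently according to one fixed
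matrix, reversible or not, with mean mutation rate $q\le 3/4$, then the
Jukes-Cantor matrix gives the least capacity after any number of
generations. We then study continuous-time models in which every base
mutates at unit rate, but the replacement base may depend on a block of
$k$ bases. When this dependence may vary with time we obtain the least
capacity exactly, for all times beyond a threshold exponential in $k$.
It decays with exponent $2k/(1-4^{-k})$, against $8/3$ for the
Jukes-Cantor model. When the dependence is constant in time, the
Jukes-Cantor bound still fails for $k=2$, and there are models whose
capacity is only $O(\sqrt{(\log k)/k})$ bits/base after $18$
substitutions per base. Before $\ln 4$ substitutions per base, capacity
stays bounded away from zero uniformly in $k$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{essages} have been written into DNA, both \textit{in
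vitro} and \textit{in vivo}, for more than twenty-five
years~\cite{clelland,wong,biocode}. A strand that carries data inside an
organism is copied from one generation to the next, so its reader sees
the output of a long cascade of mutation channels. Balado~\cite{balado}
obtained the Shannon capacity of this cascade for noncoding DNA (ncDNA)
under the Kimura substitution model~\cite{kimura}. His work contains two
worst-case statements. The first is that, for a given mutation rate, the
Jukes-Cantor model has the least capacity in the Kimura
family~\cite[eq.~(10)]{balado}. The second is the premise that mutually
independent mutations are the least
favourable~\cite[Sec.~II-A]{balado}. An embedder may know how often bases
mutate without knowing how they are replaced, so it is natural to ask
what capacity the mutation rate alone can guarantee.

In this paper we answer that question in two settings. For independent
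mutations we show that the first statement extends to every
$4\times 4$ substitution matrix with mean mutation rate at most $3/4$.
The main obstacle is that irreversible models can have complex
eigenvalues, and we overcome it with a spectral strengthening of Fano's
inequality, valid for all alphabet sizes. We then turn to continuous
time and let the replacement base depend on a block of $k$ bases, while
the mutations still occur at independent times. Here the second
statement fails. For time-varying models the same inequality gives the
exact worst case at all sufficiently large times, and its decay exponent
grows linearly in $k$. For time-invariant models we show that capacity
can tend to zero at a fixed finite time as $k$ grows, although a fixed
fraction of the bases have not mutated by then. The closest earlier
results are discussed next to each theorem.

\section{Preliminary Concepts and Assumptions}
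We identify the set of bases
$\mathcal{X}\triangleq\{\mathrm{A,C,T,G}\}$ with $\F_2^2$ through
$\mathrm{A}=(0,0)$, $\mathrm{G}=(0,1)$, $\mathrm{C}=(1,0)$ and
$\mathrm{T}=(1,1)$. The first coordinate, or \textit{class bit},
distinguishes purines from pyrimidines. Adding $(0,1)$ is thus a
transition, and adding $(1,0)$ or $(1,1)$ is a transversion. We make two
assumptions throughout:
\begin{itemize}
\item \textit{The embedder chooses the strand freely}. This is the ncDNA
scenario of~\cite{balado}, where embedding capacity is the ordinary
capacity of the mutation channel.
\item \textit{Substitutions are the only mutations}. Insertions,
deletions and selection are not modelled.
\end{itemize}

\textbf{Notation.} Boldface letters are row vectors, $\mathbf{1}$ is the
all-ones vector, $\mathrm{I}$ is the identity matrix and $\|\cdot\|$ is
the Euclidean norm. We write $\log$ for base $2$ and $\ln$ for base $e$.
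For a stochastic matrix $W$, $C(W)$ is its capacity and
$\Iu(W)\le C(W)$ is its mutual information under uniform input. The
$n$-ary symmetric channel with parameter $\theta\in[0,1]$ is
$S_n(\theta)\triangleq\theta\mathrm{I}+\frac{1-\theta}{n}\mathbf{1}^T\mathbf{1}$.
For $\theta<1$ its capacity is
\begin{equation}\label{eq:psi}
\psi_n(\theta)\triangleq\frac{1+(n-1)\theta}{n}
\log\frac{1+(n-1)\theta}{1-\theta}+\log(1-\theta),
\end{equation}
and $\psi_n(1)\triangleq\log n$. This function is continuous and strictly
increasing, with $\psi_n(\theta)\sim(n-1)\theta^2/(2\ln 2)$ as
$\theta\to0$. The Fourier coefficients of a random binary vector
$\mathbf{N}$ are $\widehat{\mathbf{N}}(\ell)\triangleq
E[(-1)^{\ell(\mathbf{N})}]$, where $\ell$ ranges over linear forms. If
$\mathbf{N}$ takes values in a space with $n$ elements, then Jensen's
inequality and Parseval's identity give
\begin{equation}\label{eq:chi}
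\log n-H(\mathbf{N})\le\log\Big(n\sum_{\mathbf{x}}p(\mathbf{x})^2\Big)
=\log\Big(1+\sum_{\ell\ne0}\widehat{\mathbf{N}}(\ell)^2\Big).
\end{equation}
We also use the fact that the capacity of a channel with $n$ outputs is
at most $\log n$ minus the smallest entropy of a row.

\subsection{Mutation channel models}
In an \textit{independent model} all bases mutate independently, at each
generation, according to one $4\times4$ stochastic matrix
$\Pi=[p(Z=z|Y=y)]$. After $m$ generations the capacity is $C(\Pi^m)$
bits/base. The \textit{mean mutation rate} of $\Pi$ is the unweighted
average
\begin{equation}
\frac14\sum_{y\in\mathcal{X}}p(Z\ne y|Y=y)=1-\frac14\tr\Pi .
\end{equation}
The Jukes-Cantor model with rate $q\le3/4$ is $\Pi=S_4(1-4q/3)$, and its
capacity is $\psi_4((1-4q/3)^m)$.

A \textit{$k$-base model} is a continuous-time Markov chain on
$\mathcal{X}^k$ in which one base changes at a time. When the block is
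$\mathbf{y}$, the base $y_i$ is replaced by $z\neq y_i$ at rate
$\rho_t(i,\mathbf{y},z)\ge0$, where
\begin{equation}\label{eq:unit}
\sum_{z\ne y_i}\rho_t(i,\mathbf{y},z)=1
\quad\text{for all } t,\ i,\ \mathbf{y}.
\end{equation}
The rates are piecewise constant in $t$, and the model is
\textit{homogeneous} if they do not depend on $t$. Because
of~\eqref{eq:unit}, the sites mutate at the times of independent
unit-rate Poisson processes, whatever the strand contains. Context only
affects the choice of the new base. A long strand consists of blocks that
evolve independently, so its capacity at time $t$ is
\begin{equation}
C_\mathrm{nc}(t)\triangleq\frac1k\,C(W_t)\text{ bits/base},
\end{equation}
where $W_t$ is the transition matrix from time $0$ to time $t$. The
Jukes-Cantor model has $\rho_t\equiv1/3$ and
$C_\mathrm{nc}(t)=\psi_4(e^{-4t/3})$.

Time $t$ counts expected substitutions per base, and corresponds to $mq$.
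Indeed, let each base mutate independently with probability $q$ per
generation, its replacement being drawn from $\rho_t$ given the parent
block. One generation then has transition matrix
$\mathrm{I}+qL_t+O(q^2)$, where $L_t$ is the generator. For fixed $k$ and
$t$, the cascade of $\lfloor t/q\rfloor$ generations tends to $W_t$ as
$q\to0$, and its capacity tends to $C(W_t)$.

\section{Capacity Analysis}

\subsection{Independent Mutations}
Fano's inequality states that $\Iu(W)\ge\psi_n(\theta)$ whenever
$\tr W\ge1+(n-1)\theta$. If the eigenvalues of $\Pi$ are nonnegative,
convexity shows that $\tr\Pi^m$ is at least its Jukes-Cantor value, and
the comparison that we seek follows at once. A continuous-time version of
this comparison of mismatch probabilities, for reversible models,
appears in~\cite{bottleneck}. Irreversible models are not covered by the
argument. For instance, under the unit-rate cycle
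$\mathrm{A}\to\mathrm{C}\to\mathrm{G}\to\mathrm{T}\to\mathrm{A}$ we have
$\tr W_t=1+2e^{-t}\cos t+e^{-2t}$, which falls below $1$. We will show
that the eigenvalues in Fano's inequality may be replaced by their
moduli. The first step is an inequality that does not involve the
alphabet size.

\begin{lem}\label{lem:key}
Let $v_1,\dots,v_n\ge-1$ have sum $s>0$. Then
\begin{equation}\label{eq:key}
\sum_{i=1}^n(1+v_i)\ln(1+v_i)\ge(1+\|\mathbf{v}\|)\ln(1+s),
\end{equation}
with equality only if exactly one $v_i$ is nonzero.
\end{lem}
\begin{proof}
Let $r=\|\mathbf{v}\|$. By Taylor's formula,
\[
\phi(v)\triangleq(1+v)\ln(1+v)-v=v^2\int_0^1\frac{1-u}{1+uv}\,du .
\]
The integral is strictly decreasing in $v\ge-1$, a fact familiar from
Bennett's inequality. Since $v_i\le r$, we obtain
$\sum_i\phi(v_i)\ge\phi(r)$, with equality only if every nonzero $v_i$
equals $r$. The left-hand side of~\eqref{eq:key} is therefore at least
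$(1+r)\ln(1+r)+s-r$. It remains to use
$\ln\frac{1+s}{1+r}\le\frac{s-r}{1+r}$.
\end{proof}

\begin{thm}\label{thm:spectral}
Let $W$ be an $n\times n$ stochastic matrix, $n\ge2$, with eigenvalues
$1,\lambda_2,\dots,\lambda_n$ counted with multiplicity, and let
$\theta=\frac{1}{n-1}\sum_{i\ge2}|\lambda_i|$. Then
\begin{equation}\label{eq:spectral}
\Iu(W)\ge\psi_n(\theta)\ge\psi_n\big(|\det W|^{1/(n-1)}\big).
\end{equation}
If $0<\theta<1$, the first inequality is an equality if and only if
$W=PS_n(\theta)$ for a permutation matrix $P$.
\end{thm}
\begin{proof}
The second inequality is that of the arithmetic and geometric means. For
the first we may assume that $\theta>0$, and by continuity it suffices to
prove $\Iu(W)\ge\psi_n(\vartheta)$ for every $\vartheta\in(0,1)$ with
$\vartheta\le\theta$. Let $\mathbf{p}=\frac1n\mathbf{1}W$ be the output
distribution, and define
\[
M\triangleq W-(1-\vartheta)\mathbf{1}^T\mathbf{p}.
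\]
We have $M\mathbf{1}^T=\vartheta\mathbf{1}^T$, and $M$ and $W$ induce the
same map on the quotient of $\mathbb{C}^n$ by the span of $\mathbf{1}^T$.
Hence the eigenvalues of $M$ are $\vartheta,\lambda_2,\dots,\lambda_n$.
Write $M=URU^*$ with $U$ unitary and $R$ triangular, and take a diagonal
unitary $D$ with $D_{ii}R_{ii}=|R_{ii}|$. The rows of $UDU^*$ are unit
vectors, so by the Cauchy-Schwarz inequality
\begin{equation}\label{eq:columns}
n\vartheta\le\vartheta+\sum_{i\ge2}|\lambda_i|
=\tr(UDU^*M)\le\sum_{j=1}^n\|M_j\|,
\end{equation}
where $M_j$ is the $j$th column of $M$.

For each $j$ with $p_j>0$, put $b_j=(1-\vartheta)p_j$ and apply
Lemma~\ref{lem:key} to $v_i=M_{ij}/b_j=W_{ij}/b_j-1$. The sum of these
numbers is $s=n\vartheta/(1-\vartheta)$, for every such $j$. After
multiplying by $b_j$ we get
\[
\sum_{i}W_{ij}\log\frac{W_{ij}}{(1-\vartheta)p_j}
\ge(b_j+\|M_j\|)\log\frac{1+(n-1)\vartheta}{1-\vartheta}.
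\]
Columns with $p_j=0$ vanish in both $W$ and $M$. Adding over $j$,
dividing by $n$ and using~\eqref{eq:columns} yields
\[
\Iu(W)-\log(1-\vartheta)\ge\frac{1-\vartheta+n\vartheta}{n}
\log\frac{1+(n-1)\vartheta}{1-\vartheta},
\]
which is $\Iu(W)\ge\psi_n(\vartheta)$ by~\eqref{eq:psi}.

Suppose that equality holds with $\vartheta=\theta\in(0,1)$. By
Lemma~\ref{lem:key}, each column of $M$ has at most one nonzero entry,
equal to $sb_j=n\theta p_j$. Every row of $M$ sums to $\theta>0$, so
$M=\theta P$ for a permutation matrix $P$, and $p_j=1/n$ for all $j$.
Thus $W=PS_n(\theta)$. The converse is immediate.
\end{proof}

\noindent\textbf{Remarks.} The determinant in~\eqref{eq:spectral} is the
quantity behind the LogDet distance of phylogenetics~\cite{steel}. The
theorem says that the symmetric channel has the least capacity among all
square channels with a given absolute determinant. Silverman~\cite{silverman}
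compared symmetric and asymmetric binary channels in cascade, and Makur
and Polyanskiy~\cite{makur} studied when a symmetric channel is less
noisy than a given one. We have not found~\eqref{eq:spectral} in the
literature.

We can now give the worst case for independent mutations, both when the
matrix is fixed and when it changes between generations.

\begin{thm}\label{thm:indep}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $\Pi$ has mean mutation rate at most $q\le3/4$, then
\begin{equation}\label{eq:jc}
C(\Pi^m)\ge\Iu(\Pi^m)\ge\psi_4\big((1-4q/3)^m\big).
\end{equation}
For $0<q<3/4$, only the Jukes-Cantor matrix with rate $q$ attains this
bound.
\item[(b)] If $\Pi_1,\dots,\Pi_m$ are $4\times4$ stochastic matrices
whose diagonal entries are all at least $1-q$, with $q\le1/2$, then
\begin{equation}
C(\Pi_1\cdots\Pi_m)\ge\psi_4\big((1-2q)^{2m/3}\big).
\end{equation}
This bound is attained whenever $m$ is a multiple of $3$.
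\end{enumerate}
\end{thm}
\begin{proof}
(a) The nontrivial eigenvalues of $\Pi$ add up to $\tr\Pi-1\ge3-4q$.
By convexity,
\[
\frac13\sum_{i\ge2}|\lambda_i|^m\ge
\Big(\frac13\sum_{i\ge2}|\lambda_i|\Big)^m\ge(1-4q/3)^m,
\]
and Theorem~\ref{thm:spectral} applied to $\Pi^m$ gives~\eqref{eq:jc}.
If $0<q<3/4$ and the bound is attained, all $\lambda_i$ are nonnegative
and $\Pi^m=PS_4((1-4q/3)^m)$. The nonnegative spectrum forces
$P=\mathrm{I}$. A positive definite matrix has only one $m$th root with
positive eigenvalues, so $\Pi=S_4(1-4q/3)$.

(b) Write $\Pi_j=(1-q)\mathrm{I}+qP$ with $P$ stochastic. The determinant
is affine in each row of $P$, so it is least when $P$ is the matrix of
some map $\mathcal{X}\to\mathcal{X}$. It then has a factor $1-q$ for each
point outside the cycles of the map, and a factor $(1-q)^l-(-q)^l$ for
each cycle of length $l\le4$. Since $1-q\ge(1-2q)^{1/2}$ and
$(1-q)^l-(-q)^l\ge(1-2q)^{l/2}$, we have $\det\Pi_j\ge(1-2q)^2$. The
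bound follows from~\eqref{eq:spectral}. For equality, let three
successive generations add $(0,1)$, $(1,0)$ and $(1,1)$, respectively,
each with probability $q$. The total noise has all three nontrivial
Fourier coefficients equal to $(1-2q)^2$, so the three generations
together give $S_4((1-2q)^2)$. Repeat this $m/3$ times.
\end{proof}

\paragraph{Biological interpretations}
The uniform input achieves~\eqref{eq:jc} for every $\Pi$. By the compound
channel theorem~\cite{bbt}, any rate below the Jukes-Cantor capacity is
therefore achievable even if neither the embedder nor the reader knows
$\Pi$ beyond the bound $q$. Balado observed that transition bias raises
capacity, and suggested that evolution may have favoured this loss of
symmetry. Part (a) shows that the increase is not peculiar to transition
bias: for $0<q<3/4$, every departure from the Jukes-Cantor matrix at the
same mean rate raises capacity strictly. Part (b) shows that the
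direction of the bias has to persist. The pure-transition matrix is the
best case in~\cite[eq.~(10)]{balado}, but cycling it with its two
relabellings produces the worst case.

\subsection{Context-Dependent Mutations}
Substitution patterns in real genomes depend on neighbouring
bases~\cite{siepel}. Independence is indeed the worst case when the
mutation pattern is added to the strand and does not depend on it,
because independence maximises the entropy of the pattern for given
marginals. Context dependence is not of this kind. We begin with two
bounds that it cannot break, whatever the size of the block.

\begin{prop}\label{prop:safe}
Every $k$-base model satisfies
\begin{equation}\label{eq:ln4}
C_\mathrm{nc}(t)\ge\psi_4\Big(\frac{4e^{-t}-1}{3}\Big)>0
\qquad\text{for }t<\ln4 .
\end{equation}
If the model is homogeneous and its generator is symmetric, then
$C_\mathrm{nc}(t)\ge\psi_4(e^{-4t/3})$ for all $t$.
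\end{prop}
\begin{proof}
Let the input $\mathbf{Y}$ be uniform and let $\mathbf{Z}$ be the block
at time $t$. The $Y_i$ are independent, so
$I(\mathbf{Y};\mathbf{Z})\ge\sum_iI(Y_i;Z_i)$. By Fano's inequality,
$C_\mathrm{nc}(t)\ge\psi_4(\theta)$ whenever $\theta\in[0,1]$ and
$4p(Z_i=Y_i)-1\ge3\theta$ for all $i$. A site escapes mutation with
probability $e^{-t}$, which gives~\eqref{eq:ln4}.

Now let the generator $L$ be symmetric. Let $\chi$ range over the three
functions $(-1)^{\ell(y_i)}$ with $\ell\ne0$, and take inner products
under the uniform distribution. Then
$4p(Z_i=Y_i)-1=\sum_\chi\langle\chi,e^{tL}\chi\rangle$. Differentiating
at $t=0$ gives $\sum_\chi\langle\chi,L\chi\rangle=-4$. By the spectral
theorem and two uses of Jensen's inequality,
\[
\sum_\chi\langle\chi,e^{tL}\chi\rangle
\ge\sum_\chi e^{t\langle\chi,L\chi\rangle}\ge3e^{-4t/3}.\qedhere
\]
\end{proof}

The symmetric case includes all Kimura models in which the
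transition/transversion ratio at a site is a fixed function of the other
bases. Without symmetry, one neighbour is enough to break the
Jukes-Cantor bound, whose order is $e^{-8t/3}$.

\begin{prop}\label{prop:two}
There are $\delta>0$ and a homogeneous $2$-base model, which preserves
the uniform distribution, such that
$C_\mathrm{nc}(t)=O(e^{-(8/3+\delta)t})$ as $t\to\infty$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

The constructions for general $k$ use one device, which is to send a base
round a $4$-cycle in a direction chosen by other bases. Fix a nonzero
$d\in\F_2^2$, an element $d'\notin\{0,d\}$, and the nonzero linear form
$\ell_d$ that vanishes at $d$. For $\beta\in\F_2$ define
\begin{equation}
\sigma_{d,\beta}(y)\triangleq y+d'+(\ell_d(y)+\beta)\,d .
\end{equation}
This map changes $\ell_d(y)$, so $\sigma_{d,\beta}^2(y)=y+d$. It is
therefore a $4$-cycle, and $\beta$ selects its direction. We say that a
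site \textit{rotates} with parameters $(d,\beta)$ if each of its
mutations applies $\sigma_{d,\beta}$.

\begin{lem}\label{lem:rot}
Let a site start at $y$ and rotate for a time $s$ with fixed parameters
$(d,\beta)$.
\begin{enumerate}
\item[(a)] If $s=\pi/2$, the final base is $y+(\ell_d(y)+\beta)d+N$,
where the law of $N$ depends on neither $y$ nor $\beta$.
\item[(b)] If $\beta$ is drawn uniformly, independently of $y$, the final
base is $y+N$, where the law of $N$ does not depend on $y$, and
$\widehat N(\ell)=e^{-s}\cos s$ whenever $\ell(d)=1$.
\end{enumerate}
\end{lem}
\begin{proof}
The number of mutations is Poisson with mean $s$. It is congruent to $j$
modulo $4$ with probability
\[
p_j=\tfrac14\big(1+(-1)^je^{-2s}+2e^{-s}\cos(s-j\pi/2)\big),
\]
so $p_0-p_2=e^{-s}\cos s$. Put $y^*=y+(\ell_d(y)+\beta)d$. For
$j=0,1,2,3$ the final base is $y$, $y^*+d'$, $y+d$ and $y^*+d'+d$,
respectively. In (a) we have $p_0=p_2$ and
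$\{y,y+d\}=\{y^*,y^*+d\}$, which proves the claim. In (b), $N$ equals $0$
and $d$ with probabilities $p_0$ and $p_2$, and each of $d'$ and $d'+d$
with probability $(p_1+p_3)/2$. The last two values cancel in
$\widehat N(\ell)$ when $\ell(d)=1$.
\end{proof}

\subsubsection{Least Capacity of Time-Varying Models}
Condition~\eqref{eq:unit} fixes the trace of the generator, and hence the
determinant of $W_t$. Theorem~\ref{thm:spectral} turns this into a
capacity bound, and part (a) of Lemma~\ref{lem:rot} allows us to meet the
bound exactly.

\begin{thm}\label{thm:exact}
For all $k\ge1$ and $t\ge0$, every $k$-base model satisfies
\begin{equation}\label{eq:exact}
C_\mathrm{nc}(t)\ge\frac1k\,\psi_{4^k}\!\Big(\exp\Big(-\frac{kt}{1-4^{-k}}\Big)\Big)
\text{ bits/base}.
\end{equation}
For each $t\ge8\pi k^24^k$ there is a time-periodic $k$-base model that
attains equality at $t$ and at all its positive integer multiples.
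\end{thm}
\begin{proof}
Let $n=4^k$. Every diagonal entry of the generator is $-k$, so
$\det W_t=e^{-knt}$, and~\eqref{eq:exact} follows
from~\eqref{eq:spectral}.

For the construction, view a block as a vector of $2k$ bits. Say that a
channel \textit{implements} a linear map $B$ if its output is
$B(\mathbf{y})+\mathbf{N}$, with $\mathbf{N}$ independent of the input
$\mathbf{y}$. A cascade of such channels implements the composition of
their maps, and the Jukes-Cantor model implements the identity.

We first show that any bit can be added to any other in time at most
$\pi$. Let the bit to be changed belong to site $i$, and let
$d\in\{(1,0),(0,1)\}$ mark its position, so that $\ell_d(y_i)$ is the
other bit of that site. Let site $i$ rotate with parameters $(d,0)$ for a
time $\pi/2$, while all other sites make transitions. By
Lemma~\ref{lem:rot}(a), this phase implements
$y_i\mapsto y_i+\ell_d(y_i)d$, which is the addition within one site.
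Next let $\beta$ be a bit of a site $j\ne i$. Let site $i$ rotate with
parameters $(d,\beta)$ for a time $\pi/2$, while site $j$ mutates by
flipping its other bit and the remaining sites make transitions. Since
$\beta$ stays constant, this phase implements
$y_i\mapsto y_i+(\ell_d(y_i)+\beta)d$. The two phases in succession
implement $y_i\mapsto y_i+\beta d$, as required.

By Gauss-Jordan elimination, every invertible linear map on $\F_2^{2k}$
is a product of at most $(2k)^2$ such additions. After padding with a
Jukes-Cantor phase, it can be implemented in any prescribed time
$\tau\ge4\pi k^2$. Take $\tau=t/(2(n-1))$, identify $\F_2^{2k}$ with the
field $\F_n$ as a vector space, and let $B$ be multiplication by a
primitive element. Repeat the implementation of $B$ periodically. As
$B^{n-1}$ is the identity, the output after $n-1$ periods is
\[
\mathbf{y}+\sum_{j=0}^{n-2}B^j(\mathbf{N}_j),
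\]
where the $\mathbf{N}_j$ are independent copies of the noise $\mathbf{N}$
of one period. The maps $B^i-B^j$ are invertible for $0\le i<j\le n-2$.
Hence, for any $\ell\ne0$, the forms $\ell\circ B^j$ run once through all
nonzero linear forms. Every nontrivial Fourier coefficient of the total
noise thus equals the same real number
$\eta=\prod_{\ell\ne0}\widehat{\mathbf{N}}(\ell)$. After $2(n-1)$ periods
the coefficients all equal $\eta^2$, that is, $W_t=S_n(\eta^2)$.
Comparing determinants gives $\eta^2=e^{-knt/(n-1)}$, which is equality
in~\eqref{eq:exact}. The same holds for every power of $W_t$.
\end{proof}

\noindent\textbf{Remarks.} Since $C_\mathrm{nc}(t)$ is nonincreasing, the
largest decay exponent among $k$-base models is
\begin{equation}
\max\ \limsup_{t\to\infty}\ -\frac1t\ln C_\mathrm{nc}(t)=\frac{2k}{1-4^{-k}}.
\end{equation}
This is $8/3$ for single bases, $64/15$ for pairs and $128/21$ for
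triplets. The idea of stirring a linear system until all its modes decay
at the mean rate set by the trace is known in
stabilisation theory~\cite{acw} and for irreversible linear
diffusions~\cite{lnp}. Chatterjee and Diaconis~\cite{cd} accelerate
Markov chains by inserting deterministic bijections. Here no such moves
are free: the stirring has to be done by the substitutions themselves,
under~\eqref{eq:unit}, and the bound is met exactly.

\subsubsection{Cut-off for Homogeneous Models}
The models of Theorem~\ref{thm:exact} need an external schedule and a
very long time. Our last result needs neither. By
Lemma~\ref{lem:rot}(b), a site whose direction of rotation is unknown
loses all trace of one of its bits at time $\pi/2$. We will make the
block draw these unknown directions from its own recent mutations, and
keep time with a vanishing fraction of its sites.

\begin{thm}\label{thm:cutoff}
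There is an absolute constant $\kappa$ such that, for every $k\ge2$, some
homogeneous $k$-base model preserves the uniform distribution and has
\begin{equation}\label{eq:cutoff}
C_\mathrm{nc}(t)\le\kappa\sqrt{\frac{\log k}{k}}\text{ bits/base}
\qquad\text{for all }t\ge18 .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cutoff}.
\end{proof}

\noindent\textbf{Remarks.} By~\eqref{eq:ln4}, the constant $18$ cannot be
replaced by anything smaller than $\ln4$. At time $18$ an expected
fraction $e^{-18}$ of the bases have never mutated, whatever $k$ is, but
the reader cannot turn them into a rate bounded away from zero. Hayes and
Sinclair~\cite{hs} proved that single-site dynamics need time of order at
least $\log k$ to mix, for reversible dynamics on graphs of bounded
degree. Our models satisfy neither restriction.

\paragraph{Biological interpretations}
Balado read an empirical cut-off point, at $m$ of order $1/q$, from his
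capacity plots. Under independent mutations with $q<3/4$ this can only be
a bend in the curve, because~\eqref{eq:jc} is positive for every $m$.
Theorem~\ref{thm:cutoff} shows that context dependence permits a true
cut-off on the same time scale, in the limit of long blocks. It also
bounds embedding in coding DNA, where the genetic code only restricts the
inputs. The models are extremal ones, built from parities of many bases,
and we do not propose them as descriptions of any organism. They show
that a guarantee of long-term storage needs an assumption beyond the
mutation rate. Independence and symmetry are two assumptions that
suffice, by Theorem~\ref{thm:indep} and Proposition~\ref{prop:safe}.

\section{Conclusions}
For mean mutation rates up to $3/4$, the Jukes-Cantor capacity is the
exact worst case among all independent substitution models with a fixed
matrix. It is not a lower bound once the replacement base may depend on
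context. For time-varying dependence on $k$ bases, the worst case at
times $t\ge8\pi k^24^k$ is a symmetric channel on whole blocks. We have
not determined the exact worst case at shorter times for $k\ge2$, nor the
largest decay exponent of homogeneous models, which for $k=2$ lies in
$(8/3,64/15]$. The earliest cut-off time as $k\to\infty$ is only located
between $\ln4$ and $18$.

\appendix

\subsection{A homogeneous model on two bases}\label{app:two}
Let $\chi_0,\chi_1,\chi_2$ be the three functions $(-1)^{\ell(y)}$ with
$\ell\ne0$, indexed modulo $3$, so that $\chi_a\chi_{a+1}=\chi_{a+2}$.
Define the $4$-cycle $\sigma_a$ of $\mathcal{X}$ by
\[
\chi_{a+1}\circ\sigma_a=\chi_{a+2},\qquad
\chi_{a+2}\circ\sigma_a=-\chi_{a+1}.
\]
Then $\sigma_a(y)$ and $\sigma_a^{-1}(y)$ are the two bases at which
$\chi_a$ equals $-\chi_a(y)$. For each $a$, let the moves
\[
y_1\mapsto\sigma_a^{\chi_a(y_2)}(y_1),\qquad
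y_2\mapsto\sigma_a^{\chi_{a+1}(y_1)}(y_2)
\]
occur at rate $1/3$ each. This is a homogeneous $2$-base model.

Put $R_af=\frac12(f\circ\sigma_a-f\circ\sigma_a^{-1})$, and let $D_a$ be
multiplication by $\chi_a$. The generator, acting on functions, is
$L=L_0+L_1$, where $L_0$ is the Jukes-Cantor generator and
\[
L_1=\frac13\sum_a\big(R_a\otimes D_a+D_{a+1}\otimes R_a\big).
\]
The operator $L_1$ is antisymmetric and vanishes on constants. Hence the
uniform distribution is stationary, and $L$ preserves the functions of
mean zero. On those functions $L_0$ has eigenvalue $-4/3$ on the span
$\mathcal{E}$ of the six functions $\chi_b\otimes1$ and $1\otimes\chi_b$,
and eigenvalue $-8/3$ on the orthogonal complement of $\mathcal{E}$.

From $R_a\chi_a=0$, $R_a\chi_{a+1}=\chi_{a+2}$ and
$R_a\chi_{a+2}=-\chi_{a+1}$ we obtain
\begin{align*}
3L_1(\chi_b\otimes1)&=\chi_{b+1}\otimes\chi_{b-1}-\chi_{b-1}\otimes\chi_{b+1},\\
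3L_1(1\otimes\chi_b)&=\chi_b\otimes\chi_{b+1}-\chi_{b-1}\otimes\chi_{b-1}.
\end{align*}
These six functions are orthogonal to $\mathcal{E}$. They are linearly
independent, because each term $\chi_{b-1}\otimes\chi_{b-1}$ occurs just
once and the first three functions have no term in common.

Now let $Lf=\lambda f$, with $f\ne0$ complex and of mean zero. By
antisymmetry,
$\operatorname{Re}\lambda=\langle f,L_0f\rangle/\langle f,f\rangle\le-4/3$.
Equality would force $f\in\mathcal{E}$, and then
$L_1f=(\lambda+4/3)f\in\mathcal{E}$. This is impossible, as $L_1f$ is
nonzero and orthogonal to $\mathcal{E}$. So for some $\delta>0$ all
entries of $W_t$ are $1/16+O(e^{-(4/3+\delta/2)t})$.
Applying~\eqref{eq:chi} to each row proves Proposition~\ref{prop:two}.
\hfill$\square$

\subsection{A homogeneous model with a cut-off}\label{app:cutoff}
We may assume that $k$ is large, since the Jukes-Cantor model covers any
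finite set of values of $k$ if $\kappa$ is increased. All implied
constants below are absolute.

\paragraph{Rounds}
The \textit{data sites} form three segments of $w$ sites each. A
\textit{round} is specified by a target segment and by
$d\in\{(1,0),(0,1)\}$, so there are six different rounds. Let
$\mathbf{u}\in\F_2^{2w}$ list the class bits of the two other segments,
and let $K:\F_2^{2w}\to\F_2^w$ be a linear map, chosen below. A round has
three phases:
\begin{enumerate}
\item \textit{Mixing}, of nominal length $1/2$. Every data site mutates
by adding $(1,0)$.
\item \textit{Rotation}, of nominal length $\pi/2$. The two other
segments make transitions, so $\mathbf{u}$ is constant. The $i$th target
site rotates with parameters $(d,\beta_i)$, where
$\boldsymbol\beta=K(\mathbf{u})$.
\item \textit{Mixing} again, of nominal length $1/2$.
\end{enumerate}
The corresponding \textit{ideal round} is the same, except that
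$\boldsymbol\beta$ is uniform and independent of everything else. We
compare the two by means of the leftover hash lemma, in the following
form~\cite[Lemma~2.4]{dors}. Let $X$ be a random binary vector and $S$ a
discrete random variable, let $g=\sum_s\max_xp(X=x,S=s)$, and let $U$ be
uniform on $\F_2^w$ and independent of $S$. Averaged over all linear maps
$K$ into $\F_2^w$, the total variation distance between $(K(X),S)$ and
$(U,S)$ is at most $\frac12\sqrt{2^wg}$.

\begin{lem}\label{lem:hash}
The map $K$ can be chosen so that the following holds. Whenever both
mixing phases last at least $0.45$, for every input and every length of
the rotation phase, the outputs of a round and of the ideal round are
within total variation distance $\epsilon\triangleq0.99^{w/2}$.
\end{lem}
\begin{proof}
Let $\mathbf{N}_1$ and $\mathbf{N}_2$ be the increments of $\mathbf{u}$
in the two mixing phases. Suppose first that both phases last exactly
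$0.45$. The entries of $\mathbf{N}_1$ and $\mathbf{N}_2$ are then
independent Bernoulli($p$) variables, with $1-p=(1+e^{-0.9})/2$. For
$X=\mathbf{N}_1$ and $S=\mathbf{N}_1+\mathbf{N}_2$ we have
\[
g=\big((1-p)^2+p(1-p)\big)^{2w}=(1-p)^{2w},
\]
and $2(1-p)^2<0.99$. So for some $K$ the pair
$(K(\mathbf{N}_1),\mathbf{N}_1+\mathbf{N}_2)$ is within $\epsilon$ of
$(U,\mathbf{N}_1+\mathbf{N}_2)$. Lengthening the phases adds an
independent pair to both. This cannot increase the distance, and it
leaves the first component of the second pair uniform and independent of
the other component. The same $K$ therefore serves for all longer phases.

Fix the input, and let $\mathbf{u}_0$ be the initial value of
$\mathbf{u}$. In both versions of the round, the output is the same
random function of $(\boldsymbol\beta,\mathbf{N}_1+\mathbf{N}_2)$, with
further randomness independent of this pair. In the actual round
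$\boldsymbol\beta=K(\mathbf{u}_0)+K(\mathbf{N}_1)$, and the lemma follows.
\end{proof}

\paragraph{Capacity of six rounds}
Run the six rounds in any order, with all mixing phases lasting at least
$0.45$ and rotation phases of lengths $s_1,\dots,s_6$. Put
$\Delta=\max_j|\cos s_j|$. By Lemma~\ref{lem:rot}(b), the six ideal
rounds add to the data sites noises that are independent of one another
and of the input. Each site is a target once for each value of $d$, and
every nonzero form $\ell$ has $\ell(d)=1$ for at least one of these
values. Hence all nontrivial Fourier coefficients of the noise at a site
have modulus at most $\Delta$. By~\eqref{eq:chi}, that noise has entropy
at least $2-\log(1+3\Delta^2)\ge2-5\Delta^2$.

By Lemma~\ref{lem:hash}, each row of the actual channel is within
$6\epsilon$ of the corresponding ideal row. Two distributions on $2^{6w}$
points at this distance have entropies that differ by at most
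$36w\epsilon+1$, by Fano's inequality applied to a maximal coupling.
Since $w\epsilon$ is bounded, the capacity of the six actual rounds is at
most
\begin{equation}\label{eq:six}
15w\Delta^2+36w\epsilon+1=15w\Delta^2+O(1)\text{ bits}.
\end{equation}

\paragraph{The clock}
The nominal schedule repeats the six rounds with period $\tau=6+3\pi$.
Choose $J=2^r$ with $\sqrt{k/\log k}\le J<2\sqrt{k/\log k}$, and put
$\nu=J/\tau$ and $h=\lceil\nu\rceil$. Reserve $r$ groups of $h$
\textit{clock sites}, and take $w=\lfloor(k-rh)/3\rfloor$. The remaining
sites, at most two, make only transitions.

Number the vectors of $\F_2^r$ by $0,\dots,J-1$ along a cyclic Gray code,
so that cyclically consecutive vectors differ in one coordinate. The
\textit{reading} of the clock is the number of the vector formed by the
parities of the class bits in the $r$ groups. At reading $a$, exactly one
group has to change parity in order to reach reading $a+1$ modulo $J$.
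Each site of that group adds $(1,0)$ at rate $\nu/h$ and $(0,1)$ at rate
$1-\nu/h$. All other clock sites make transitions. The reading then
advances at rate $\nu$ from every state, so its \textit{ticks} form a
Poisson process $\Omega$ of rate $\nu$, independent of the initial block.
While the reading is $a$, the data sites obey the phase that the nominal
schedule prescribes at time $a/\nu$.

All rates now depend on the current block alone, and they
satisfy~\eqref{eq:unit}. To see that the uniform distribution is
stationary, we check that the rates into any state add up to $k$. A site
outside the clock moves by a permutation determined by the other sites,
and contributes $1$. Transitions of clock sites keep the reading, and
contribute $rh-\nu$. Ticks lead in from $h$ states at rate $\nu/h$ each,
and contribute $\nu$.

\paragraph{Capacity of the model}
Let $a_0$ be the initial reading. Given $(a_0,\Omega)$, the data sites
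run through the phases in order, with lengths fixed by $(a_0,\Omega)$.
Consider the first round that starts at a tick, and the next five. A
phase of nominal length $s_0$ spans $j$ readings, with
$|j-\nu s_0|\le1$. Its actual length $s$ is a sum of $j$ independent
exponential variables of rate $\nu$, so
\begin{equation}\label{eq:jitter}
E[(s-s_0)^2]=j/\nu^2+(j/\nu-s_0)^2=O(1/\nu).
\end{equation}
The six rounds are over after at most $7J/6+1$ ticks. Their finishing
time has variance $O(1/\nu)$ and mean at most $7\tau/6+1/\nu$, where
$7\tau/6=7+7\pi/2<17.996$. By Chebyshev's inequality
and~\eqref{eq:jitter}, with probability $1-O(1/\nu)$ they finish by time
$18$ and all their mixing phases last at least $0.45$. On this event, by
data processing, \eqref{eq:six} bounds the conditional capacity of the
data sites at every $t\ge18$. Otherwise that capacity is at most $6w$.
Moreover, \eqref{eq:jitter} gives
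$E[\Delta^2]\le\sum_jE[(s_j-\pi/2)^2]=O(1/\nu)$. These estimates hold for
every $a_0$.

Finally, let the input $\mathbf{Y}$ have any distribution. Let
$\mathbf{Z}$ be the block at time $t\ge18$, and $\mathbf{Z}'$ its data
part. Since $\Omega$ is independent of $\mathbf{Y}$,
\begin{align*}
I(\mathbf{Y};\mathbf{Z})
&\le2(k-3w)+I(\mathbf{Y};a_0,\Omega)+I(\mathbf{Y};\mathbf{Z}'|a_0,\Omega)\\
&\le2(rh+2)+r+O(k/\nu)+O(1)\\
&=O\big(\sqrt{k\log k}\big).
\end{align*}
Dividing by $k$ proves Theorem~\ref{thm:cutoff}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{clelland}
C.~T. Clelland, V.~Risca, and C.~Bancroft, ``Hiding messages in DNA
microdots,'' \emph{Nature}, vol.~399, pp.~533--534, 1999.

\bibitem{wong}
P.~C. Wong, K.~Wong, and H.~Foote, ``Organic data memory using the DNA
approach,'' \emph{Commun. ACM}, vol.~46, no.~1, pp.~95--98, 2003.

\bibitem{biocode}
D.~Haughton and F.~Balado, ``BioCode: Two biologically compatible
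algorithms for embedding data in non-coding and coding regions of DNA,''
\emph{BMC Bioinformatics}, vol.~14, no.~121, 2013.

\bibitem{balado}
F.~Balado, ``Capacity of DNA data embedding under substitution
mutations,'' arXiv:1101.3457, 2011; \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~2, 2013. Equation and section numbers refer to the arXiv
version.

\bibitem{kimura}
M.~Kimura, ``A simple method for estimating evolutionary rates of base
substitutions through comparative studies of nucleotide sequences,''
\emph{J. Mol. Evol.}, vol.~16, pp.~111--120, 1980.

\bibitem{bottleneck}
``An information bottleneck in pairwise neural distance estimation: From
simulation success to biological data,'' arXiv:2612.30157, 2026.

\bibitem{steel}
M.~Steel, ``Recovering a tree from the leaf colourations it generates
under a Markov model,'' \emph{Appl. Math. Lett.}, vol.~7, no.~2,
pp.~19--23, 1994.

\bibitem{silverman}
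R.~A. Silverman, ``On binary channels and their cascades,'' \emph{IRE
Trans. Inf. Theory}, vol.~1, no.~3, pp.~19--27, 1955.

\bibitem{makur}
A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for
domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~8, 2018; arXiv:1609.06877.

\bibitem{bbt}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class
of channels,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~1229--1241, 1959.

\bibitem{siepel}
A.~Siepel and D.~Haussler, ``Phylogenetic estimation of
context-dependent substitution rates by maximum likelihood,'' \emph{Mol.
Biol. Evol.}, vol.~21, no.~3, pp.~468--488, 2004.

\bibitem{acw}
L.~Arnold, H.~Crauel, and V.~Wihstutz, ``Stabilization of linear systems
by noise,'' \emph{SIAM J. Control Optim.}, vol.~21, no.~3, pp.~451--461,
1983.

\bibitem{lnp}
T.~Leli\`evre, F.~Nier, and G.~A. Pavliotis, ``Optimal non-reversible
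linear drift for the convergence to equilibrium of a diffusion,''
\emph{J. Stat. Phys.}, vol.~152, pp.~237--274, 2013.

\bibitem{cd}
S.~Chatterjee and P.~Diaconis, ``Speeding up Markov chains with
deterministic jumps,'' \emph{Probab. Theory Relat. Fields}, vol.~178,
pp.~1193--1214, 2020.

\bibitem{hs}
T.~P. Hayes and A.~Sinclair, ``A general lower bound for mixing of
single-site dynamics on graphs,'' \emph{Ann. Appl. Probab.}, vol.~17,
no.~3, pp.~931--952, 2007.

\bibitem{dors}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors: How
to generate strong keys from biometrics and other noisy data,''
\emph{SIAM J. Comput.}, vol.~38, no.~1, pp.~97--139, 2008.

\end{thebibliography}
\end{document}
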